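# Strategy Synthesis against a Fixed Noise Law in a Wasserstein Ball: Inapproximability for Deterministic Switching, Completeness for Randomized Switching with Open Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reach-avoid control of discrete-time switched systems whose additive noise is i.i.d. with one unknown law from a Wasserstein ball. Robust Markov decision process abstractions let an adversary change the law at every step, so they may fail to find a strategy when one exists. We show that, for deterministic strategies, no algorithm removes this defect. For every $\eta\in(0,1/2)$, every sufficiently large dimension, every nominal law and every positive radius, there are a piecewise affine system and a finite horizon with the following property: given open polyhedral safe and target sets, it is undecidable whether the optimal worst-case probability is at least $1-\eta$ or at most $\eta$. This remains true if only laws with densities are admitted. For randomized strategies we prove a positive result. For continuous dynamics, bounded open sets, and a bounded or unbounded horizon, we construct finite linear programs whose certified lower bounds converge to the optimal value. On effectively given data, they yield an algorithm that solves every strictly feasible instance.

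## 1. Introduction

The controller of a switched stochastic system selects one of finitely many modes at each step, after which noise disturbs the state. In safety-critical applications it must come with a proven lower bound on the probability of reaching a target without leaving a safe set. The noise law is rarely known, so this bound should hold throughout an ambiguity set. Gracia, Boskos, Lahijanian, Laurenti and Mazo [1] posed this problem for i.i.d. additive noise whose law lies in a Wasserstein ball. They abstract the system into a robust Markov decision process (robust MDP), where an adversary picks a new law after every action. The resulting bound is correct, but this adversary is stronger than the single fixed law of the problem. If the bound misses the required threshold, nothing can be concluded. We therefore ask: *is there a correct synthesis method that succeeds whenever the problem is strictly feasible?* We call such a method *complete*.

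The answer depends on whether the controller may randomize. For the deterministic strategies of [1], no complete method exists. Even for piecewise affine dynamics, open polyhedral sets and finite horizons, the optimal value cannot be approximated within any constant below $1/2$. The hard systems run for a fixed number of steps and do not simulate a long computation. Instead, the unknown law forces every good strategy to encode an invariant of that computation.

With randomization, the set of strategies becomes convex and linear programming duality applies. We build an abstraction driven by the observed noise and optimize over strategies that remember a histogram of it. A compactness argument on the dual solutions then shows that, for continuous dynamics and open sets, nothing is lost in the limit.

Our contributions are:

- an inapproximability theorem for deterministic strategies with gap $(\eta,1-\eta)$, valid for every nominal law and every positive radius once the dimension exceeds a bound depending only on $\eta$ (Theorem 7.1);
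- a proof that, in the same setting, letting the law change at every step can lower the value from $1-\eta$ to $\eta$ (Theorem 7.1(iii));
- a convergent sequence of linear programs for randomized strategies, for continuous dynamics, bounded open sets and any horizon, which gives a complete algorithm on effective data (Theorem 6.2 and Corollary 6.3).

These results concern what is computable in principle. The linear programs grow exponentially with the number of noise cells. The hard instances have arbitrarily narrow features, so they do not exclude methods that first shrink the sets by a prescribed margin.

### 1.1. Previous Work

The model and the synthesis problem come from [1]. So do the transport cost between cells and Proposition 5.1(i), which we apply to a partition of the noise space. That work proves correctness of its bounds and optimality of its strategies on the abstraction. It makes no claim of optimality for the original problem.

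### 1.2. Related Work

Gracia and Lahijanian [2] prove asymptotic optimality of certain abstractions for a known noise law, a finite horizon, Lipschitz dynamics and bounded transition densities. Meng and Liu [3] obtain completeness up to a perturbation of the system, and our Proposition 6.4 is of that type. Theorem 6.2 needs no perturbation, density or Lipschitz constant. Kharitenko et al. [4] treat i.i.d. Wasserstein ambiguity for decisions without feedback, using convex relaxations that converge for concave losses.

For finite robust MDPs with coupled uncertainty, Wiesemann, Kuhn and Rustem [5] prove NP-hardness and show that memory and randomization can help. The closest negative result is due to Suilen and Pérez [6]. They show that the exact threshold problem is undecidable for finite discounted models, while the value remains approximable to any precision. Our continuous-state theorem rules out approximation, at a finite horizon. The classical undecidability results for partially observable MDPs [7] and piecewise affine maps [8] need unbounded time.

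Several ideas are borrowed. Forcing a partially informed strategy to encode a computation goes back to Pnueli and Rosner [9]. Our use of Sperner's lemma resembles the impossibility proofs for set agreement [10]. The linear program is a histogram version of the sequence form [11]. Least favorable priors are due to Wald [12]; see also [6, 13] for robust MDPs with a fixed unknown model.

## 2. Basic Notation

We write $[a:b]=\{a,\dots,b\}$, $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. The Borel probability measures on $Y$ form the set $\mathcal D(Y)$, and $\mathcal D_s(\mathbb R^n)$ contains those with a finite $s$-th moment, $s\ge1$. Total variation distance is the largest difference between the probabilities of an event. For a cost $d$, the quantity $\mathcal T_d(p,p')$ is the least expected cost of a coupling of $p$ and $p'$. The Wasserstein distance is $\mathcal W_s=\mathcal T_d^{1/s}$ with $d(v,v')=\|v-v'\|_2^s$.

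A set is *polyhedral* if it is a finite Boolean combination of half-spaces with rational coefficients. A map is *piecewise affine* if it is continuous and has a polyhedral graph. By Fourier–Motzkin elimination, a set defined from polyhedral sets by real quantifiers is polyhedral, and a description of it can be computed.

## 3. Problem Formulation

We consider the system
$$x_{k+1}=f_{u_k}(x_k)+v_k,\qquad x_k\in\mathbb R^n,\quad u_k\in U,\tag{3.1}$$
where $U$ is a finite set of modes.

**Assumption 3.1.** Each $f_u$ is continuous. The $v_k$ are i.i.d., with an unknown law in
$$\mathcal P_\varepsilon=\{p\in\mathcal D_s(\mathbb R^n):\mathcal W_s(p,\widehat p)\le\varepsilon\},$$
where $\widehat p\in\mathcal D_s(\mathbb R^n)$ and $\varepsilon\ge0$ are given. The safe set $X$ and the target $X_{\rm tgt}\subset X$ are bounded and open, and $x_0\in X\setminus X_{\rm tgt}$.

The ball $\mathcal P_\varepsilon$ is weakly compact. It is tight because its $s$-th moments are bounded, and closed because $\mathcal W_s$ is weakly lower semicontinuous [14].

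**Definition 3.2 (Switching Strategy).** A *strategy* $\sigma$ is a Borel map from finite paths $(x_0,u_0,\dots,x_k)$ to $\mathcal D(U)$. It is *deterministic* if all its values are point masses.

Since $v_k=x_{k+1}-f_{u_k}(x_k)$, a strategy is equivalently a function of the past modes and noise values. For a horizon $K\in\mathbb N\cup\{\infty\}$, let $P_{\rm reach}(\sigma,p)$ be the probability that, for some finite $k\le K$, we have $x_k\in X_{\rm tgt}$ and $x_j\in X$ for all $j<k$.

**Problem 3.3 (Strategy Synthesis [1]).** Given $p_{\rm th}$, find a strategy $\sigma$ with $P_{\rm reach}(\sigma,p)\ge p_{\rm th}$ for every $p\in\mathcal P_\varepsilon$.

The optimal values are
$$V_{\rm det}=\sup_{\sigma\text{ deterministic}}\ \inf_{p\in\mathcal P_\varepsilon}P_{\rm reach}(\sigma,p),\qquad V_{\rm rand}=\sup_{\sigma}\ \inf_{p\in\mathcal P_\varepsilon}P_{\rm reach}(\sigma,p).$$
The problem is *strictly feasible* in a class of strategies if the corresponding value exceeds $p_{\rm th}$.

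Define $V_{\rm rect}$ like $V_{\rm det}$, but let an adversary choose the law of $v_k$ in $\mathcal P_\varepsilon$ after seeing the path and $u_k$. This is the *rectangular relaxation*, and the certificates of [1] are lower bounds on it. Clearly $V_{\rm rect}\le V_{\rm det}\le V_{\rm rand}$.

### 3.1. Overview of the Approach

Section 4 recalls two classical tools. Section 5 constructs the abstraction, and Section 6 uses it to approach $V_{\rm rand}$ from below. Section 7 shows that no algorithm does the same for $V_{\rm det}$. The longer proofs are in the appendices.

## 4. Preliminaries

### 4.1. Counter Machines

A *two-counter machine* has program labels $[0:S]$, with $S\ge1$, and two counters in $\mathbb N_0$. It starts at label $0$ with zero counters and halts at label $S$. Every other label carries one instruction. The instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not.

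We assume that no instruction jumps to its own label, which can be arranged by alternating between two copies of the program. The set of machines that do not halt is not recursively enumerable [15].

### 4.2. Sperner's Lemma

We use the following cubical form; compare [16].

**Lemma 4.1.** Let $N\ge1$ and $\lambda:[0:N]^r\to[0:r]$. Suppose that, for each $i\in[1:r]$, we have $\lambda(t)\ne i$ when $t_i=0$, and $\lambda(t)\ne0$ when $t_i=N$. Then there are points $t^0,\dots,t^r$ with $\lambda(t^i)=i$ and $\|t^i-t^j\|\le1$ for all $i,j$.

*Proof.* Give each integer point $t$ of the simplex $\{t\ge0:\sum_it_i\le rN\}$ the label $\lambda(\min\{t,N\})$, with the minimum taken coordinatewise. Label $i\ge1$ is absent from the facet $t_i=0$, and label $0$ is absent from the facet $\sum_i t_i=rN$. By Sperner's lemma, some simplex of the standard triangulation carries all labels. Its vertices differ by at most one in each coordinate, and so do their truncations. ∎

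## 5. Noise-Driven Abstraction

Fix a level $\ell\ge2$ and put $K_\ell=\min\{K,\ell\}$.

### 5.1. States and Transitions

Partition the noise space into a set $\mathcal C$ of *cells*: the half-open dyadic cubes of side $2^{-\ell}$ that tile $[-\ell,\ell)^n$, and one outer cell. A *box* is a closed axis-parallel box with vertices in $2^{-\ell}\mathbb Z^n$. The abstract states are $q_0=\{x_0\}$, the boxes contained in $X$, and two terminal states $\top$ and $\bot$.

For a nonterminal state $q$, a mode $u$ and a cube $c$, let $b$ be the smallest box containing $f_u(q)+c$. Define
$${\rm post}(q,u,c)=\begin{cases}\top&\text{if }b\subset X_{\rm tgt},\\ b&\text{if }b\subset X\text{ and }b\not\subset X_{\rm tgt},\\ \bot&\text{otherwise.}\end{cases}$$
The outer cell always leads to $\bot$.

Suppose the abstraction is fed the modes and noise cells of a trajectory of (3.1). Then every nonterminal abstract state contains the true state. Reaching $\top$ therefore implies that the specification is met.

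### 5.2. Distributional Uncertainty

Let $p_{\mathcal C}$ be the law of the cell of $v\sim p$, and let $d(c,c')=\inf\{\|v-v'\|_2^s:v\in c,\ v'\in c'\}$. Define the polytope
$$\Gamma_\ell=\{\gamma\in\mathcal D(\mathcal C):\mathcal T_d(\widehat p_{\mathcal C},\gamma)\le\varepsilon^s\}.$$
Choose a finite set $G_\ell\subset\mathcal D(\mathcal C)$ of rational distributions whose Hausdorff distance from $\Gamma_\ell$, in total variation, is at most $\ell^{-2}$. Put
$$\varepsilon_\ell=\varepsilon+2^{1-\ell}\sqrt n,\qquad \delta_\ell=\widehat p(\|v\|>\ell/2)+(4\varepsilon/\ell)^s+\ell^{-2}.$$
Then $\varepsilon_\ell\to\varepsilon$ and $\delta_\ell\to0$.

**Proposition 5.1 (Two-Sided Consistency).**

1. If $p\in\mathcal P_\varepsilon$, then $p_{\mathcal C}\in\Gamma_\ell$.
2. For every $\gamma\in G_\ell$ there are a law $p^\gamma\in\mathcal P_{\varepsilon_\ell}$ and a coupling of $c\sim\gamma$ with $v\sim p^\gamma$ such that, with probability at least $1-\delta_\ell$, the cell $c$ is a cube and $v$ is its center.

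We refer to these statements as (i) and (ii). They are proved in Appendix A.

## 6. Randomized Strategy Synthesis

### 6.1. Synthesis via Linear Programming

An *abstract strategy* $\pi$ maps past modes and cells to $\mathcal D(U)$. Let $J_\ell(\pi,\gamma)$ be its probability of reaching $\top$ within $K_\ell$ steps when the cells are i.i.d. with law $\gamma$.

For a histogram $\alpha\in\mathbb N_0^{\mathcal C}$, write $|\alpha|=\sum_c\alpha_c$ and $\gamma^\alpha=\prod_c\gamma(c)^{\alpha_c}$. Let $e_c$ be the histogram of the single cell $c$. Introduce variables $y(q,\alpha,u)$ for nonterminal $q$ and $|\alpha|<K_\ell$, and abbreviate
$$I(q,\alpha)=\mathbf 1[q=q_0,\ \alpha=0]+\sum_{\substack{{\rm post}(q',u,c)=q\\ \alpha_c\ge1}}y(q',\alpha-e_c,u).$$
The program at level $\ell$ maximizes $t$ subject to
$$y\ge0,\qquad\sum_{u}y(q,\alpha,u)=I(q,\alpha)\quad\text{for nonterminal }q\text{ and }|\alpha|<K_\ell,\tag{6.1}$$
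$$\sum_{|\alpha|\le K_\ell}I(\top,\alpha)\,\gamma^\alpha\ge t\quad\text{for all }\gamma\in G_\ell.\tag{6.2}$$
Each constraint (6.2) uses one $\gamma$ for the entire run, which expresses that the law is fixed.

**Lemma 6.1.** The functions $J_\ell(\pi,\cdot)$ are exactly the left-hand sides of (6.2), as $y$ ranges over the solutions of (6.1). A solution $y$ is realized by playing $u$ with probability $y(q,\alpha,u)/I(q,\alpha)$ in state $q$ with histogram $\alpha$.

*Proof.* Given $\pi$ and a word of cells, consider the probability that the run fed with this word ends in $q$ and then selects $u$. It does not depend on $\gamma$. Let $y(q,\alpha,u)$ be its sum over the words with histogram $\alpha$. Splitting off the last letter gives (6.1). Each such word has probability $\gamma^\alpha$, so the run enters $\top$ with histogram $\alpha$ with probability $I(\top,\alpha)\gamma^\alpha$.

Conversely, induction on $|\alpha|$ shows that the stated strategy reproduces $y$. Pairs with $I(q,\alpha)=0$ are never visited. ∎

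### 6.2. Correctness and Completeness

Let $t_\ell$ be the optimal value of the program and put $\underline p_\ell=t_\ell-1/\ell$. An optimal solution defines a finite-memory strategy $\sigma_\ell$ for (3.1). It recovers the noise from the observed states, updates $(q,\alpha)$, and plays as in Lemma 6.1. After a terminal state or $K_\ell$ steps it plays a fixed mode.

**Theorem 6.2 (Correctness and Completeness).** Let Assumption 3.1 hold and $K\in\mathbb N\cup\{\infty\}$. Then
$$P_{\rm reach}(\sigma_\ell,p)\ge\underline p_\ell\quad\text{for all }p\in\mathcal P_\varepsilon,\qquad\text{and}\qquad\lim_{\ell\to\infty}\underline p_\ell=V_{\rm rand}.$$
Moreover, some prior $\mu\in\mathcal D(\mathcal P_\varepsilon)$ satisfies $V_{\rm rand}=\sup_\sigma\int P_{\rm reach}(\sigma,p)\,d\mu(p)$.

Call an instance *effective* if the $f_u$ are piecewise affine, both sets are polyhedral, $x_0$ and $\varepsilon$ are rational, $s$ is an integer, and the $\widehat p$-mass of each cell can be computed to any precision. Empirical laws with rational atoms and nondegenerate Gaussians with rational parameters are admissible nominal laws.

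**Corollary 6.3 (A Complete Algorithm).** There is an algorithm that, given an effective instance satisfying Assumption 3.1 and a rational $p_{\rm th}$, halts if and only if $V_{\rm rand}>p_{\rm th}$. It then returns a finite-memory randomized solution of Problem 3.3. In particular, it halts whenever $V_{\rm det}>p_{\rm th}$.

Theorem 6.2 gives no rate. Under a margin, the required level is explicit.

**Proposition 6.4 (Explicit Level).** Let $K<\infty$, and let each $f_u$ be $\Lambda$-Lipschitz for $\|\cdot\|$, with $\Lambda\ge1$. For $\rho>0$, let $V^\rho$ be the randomized value for radius $\varepsilon+\rho$, with $X$ and $X_{\rm tgt}$ each replaced by the set of points whose closed $\rho$-ball it contains. If $\ell\ge K$ and $2^{1-\ell}\max\{\sqrt n,K\Lambda^K\}\le\rho$, then
$$\underline p_\ell\ge V^\rho-K\delta_\ell-1/\ell.$$

These three results are proved in Appendix B.

## 7. Limits of Deterministic Strategy Synthesis

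**Theorem 7.1 (Inapproximability).** For every $\eta\in(0,1/2)$ there are integers $m$ and $n_0$ with the following property. Let $n\ge n_0$, $s\ge1$, $\widehat p\in\mathcal D_s(\mathbb R^n)$ and $\varepsilon>0$. Then there are $m$ piecewise affine modes, a finite $K_0$, and an algorithm that maps each two-counter machine to polyhedral sets $X,X_{\rm tgt}$ satisfying Assumption 3.1 with $x_0=0$. For every $K\ge K_0$, including $K=\infty$:

(i) If the machine does not halt, then $V_{\rm det}\ge1-\eta$.

(ii) If it halts, then every deterministic $\sigma$ has $P_{\rm reach}(\sigma,p)\le\eta$ for some $p\in\mathcal P_\varepsilon$ with a bounded density.

(iii) In both cases, $V_{\rm rect}\le\eta$.

**Corollary 7.2.** Fix the system, horizon and ball of Theorem 7.1. No algorithm accepts all open polyhedral specifications with $V_{\rm det}\ge1-\eta$ and none with $V_{\rm det}\le\eta$, even if it may run forever on inputs it does not accept. Hence $V_{\rm det}$ cannot be approximated with error below $1/2-\eta$, and no correct method that returns deterministic strategies is complete. The same holds if the ball is restricted to laws with densities.

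*Proof.* Such an algorithm would enumerate the machines that do not halt. An approximation algorithm, or a complete method run with $p_{\rm th}=1/2$, would provide one. Statements (i) and (ii) both survive the restriction to laws with densities. ∎

**Remark 7.3.** For finitely many atomless laws, an observation can replace a private coin [17]. That does not apply here, even for Gaussian $\widehat p$, because the law is chosen from the entire ball after the strategy is fixed.

The idea of the construction is as follows. The first noise value carries a *query*, and the mode chosen next is the controller's answer. A later noise value may carry a *key*. A key lists $r+1$ queries and predicts the answer $i$ to the $i$-th one. The controller loses if its answer was predicted.

Since the law is fixed, the key cannot react to the answer. If the machine does not halt, there is an answering rule for which at most one prediction in any key is correct. If it halts, Sperner's lemma supplies, against every admissible deterministic rule, a key whose predictions are all correct.

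We now give the construction and verify it in Appendix C. Fix
$$L=\lceil4/\eta\rceil,\qquad r=\lceil2(L+1)/\eta\rceil,\qquad U=[0:r],\qquad n_0=1+(r+1+L)(3r+1).$$

### 7.1. Queries and Keys

Encode the configuration with label $l$ and counters $a,b$ by
$$z=(z(0),z(1),z(2))=(l/S,\,2^{-a},\,2^{-b}).$$
The initial code is $z_{\rm in}=(0,1,1)$.

Each branch of an instruction, from $l$ to $l'$, defines a polytope of pairs $(z,z')\in[0,1]^3\times[0,1]^3$. In it, $z(0)=l/S$, $z'(0)=l'/S$, and the coordinate of the untouched counter is preserved. The other coordinate $j$ satisfies:

- $z'(j)=z(j)/2$ for an increment;
- $z'(j)=2z(j)$ for a decrement;
- $z'(j)=z(j)=1$ for a zero branch.

Let $E$ be the union of these polytopes, their transposes, and the pairs $(z,z)$ with $z\in[0,1]^3$ and $Sz(0)\in\mathbb Z$.

Put $\bar w=1/(100S)$. For $z,z'\in\mathbb R^3$ and *tolerances* $w,w'\in[0,\bar w]$, write
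$$(z,w)\to(z',w')\quad\text{if }w'\le w/4\text{ and }(z,z')\text{ is within distance }w\text{ of }E.$$
All distances in this construction use the maximum norm.

A *query* is a vector $\zeta=(z^1,\dots,z^r,w)\in\mathbb R^{3r}\times[0,\bar w]$. We write $\zeta\to\zeta'$ if $(z^i,w)\to(z'^i,w')$ for all $i$. A mode $i\ge1$ is *excluded* at $\zeta$ if $\|z^i-z_{\rm in}\|\le w$. Mode $0$ is excluded if $z^i(0)\ge1-1/(2S)$ for some $i$.

**Lemma 7.4.** If the machine does not halt, there is a Borel map $\lambda$ from queries to $U$ that never selects an excluded mode and satisfies $\lambda(\zeta')\le\lambda(\zeta)$ whenever $\zeta\to\zeta'$.

For any $\zeta\in\mathbb R^{3r+1}$, let $w(\zeta)$ be its last coordinate and let ${\rm lab}(\zeta)=(z^1(0),\dots,z^r(0))$. If $w(\zeta)\ge0$, let $B_a(\zeta)$ be the closed ball of radius $a\,w(\zeta)$ about $\zeta$.

A *key* is a tuple of queries $(\kappa_0,\dots,\kappa_r)$ such that, for all $i<j$, any $\zeta\in B_{1/10}(\kappa_i)$ and $\zeta'\in B_{1/10}(\kappa_j)$ are queries with $\zeta\to\zeta'$.

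### 7.2. The System

After multiplying all coordinates by a large integer, we may assume $\varepsilon\ge8\sqrt n$. Round a sample of $\widehat p$ to $10\mathbb Z^n$, and replace it by $0$ outside a sufficiently large ball. The resulting law $\widehat g$ has a finite support $\mathcal G$ and satisfies $\mathcal W_s(\widehat g,\widehat p)\le6\sqrt n$. Hence
$$g\sim\widehat g\text{ and }\|\xi\|\le2\quad\Longrightarrow\quad\text{the law of }g+\xi\text{ lies in }\mathcal P_\varepsilon,\tag{7.1}$$
however $\xi$ depends on $g$. Choose integers $K_0$ and $R$ with
$$K_0\ge\frac{2(L+r+2)}{\eta\min_{g\in\mathcal G}\widehat g(g)},\qquad R\ge2+\max_{g\in\mathcal G}\|g\|,\qquad K_0\sup_{p\in\mathcal P_\varepsilon}p(\|v\|>R)\le\frac\eta4,\tag{7.2}$$
and put $\theta=1/(100K_0)$.

Split a vector $y\in\mathbb R^n$ into three parts:

- a *message* $\iota=(\tau,\iota_0,\dots,\iota_r)$, with $\tau\in\mathbb R$ and $\iota_i\in\mathbb R^{3r+1}$;
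- $L$ *registers* $y^{[j]}\in\mathbb R^{3r+1}$, indexed modulo $L$;
- $n-n_0$ unused coordinates.

Let $[\beta]_j$ be the vector with $\beta$ in register $j$ and zeros elsewhere.

The *nodes* are $\nu_0$, $\nu_1$, and the tuples $(k,g_0,i,c)\in[2:K_0]\times\mathcal G\times U\times[0:L]$. A tuple records the time, the lattice part of the first noise value, the answer, and the number of recurrences of that lattice part, capped at $L$.

Place the nodes at points $o_\nu\in\mathbb Z^n$ with mutual distances above $2R+2$ and $o_{\nu_0}=0$. For $\nu\ne\nu_0$ and $g\in\mathcal G$, define the *chamber*
$$C(\nu,g)=o_\nu+g+[-2,2]^n.$$
The chambers are disjoint. The message and registers of $x\in C(\nu,g)$ are those of $y=x-o_\nu-g$. For $\nu=(k,g_0,i,c)$, we call $\beta=y^{[k]}$ the *active* register. Define
$$f_u(x)=\begin{cases}o_{\nu_1}&x=0,\\ o_{(2,g,u,0)}+[\iota_0]_2&x\in C(\nu_1,g),\\ o_{(k+1,g_0,i,c')}+[\beta]_{k+1}&x\in C((k,g_0,i,c),g),\ k<K_0,\end{cases}\tag{7.3}$$
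where $c'=\min\{L,\,c+\mathbf 1[g=g_0]\}$.

This map is Lipschitz on its domain. Extend each coordinate $\phi$ by $x\mapsto\min_{x'}\{\phi(x')+\Lambda\|x-x'\|\}$, with $x'$ ranging over that domain and $\Lambda$ a large integer. The extension is piecewise affine. Nothing in this subsection depends on the machine.

### 7.3. The Specification

We declare certain points *live* or *dead*. The origin is live. A point of $C(\nu_1,g)$ is live if $\tau\le1/3$ and $\iota_0$ is a query.

For a point of $C((k,g_0,i,c),g)$, consider the conditions:

- **(M)** $\|y^{[j]}\|\le\theta\,w(\beta)$ for every inactive register $j$.
- **(E)** Every point of $B_{1/20}(\beta)$ is a query at which $i$ is excluded.
- **(A)** $\tau\ge2/3$, or $\|{\rm lab}(\iota_0)-{\rm lab}(\beta)\|\ge1/(2S)$.
- **(K)** $\tau\ge2/3$, the tuple $(\iota_0,\dots,\iota_r)$ is a key, and $B_{1/20}(\beta)\subset B_{1/10}(\iota_i)$.

The point is *live* if $k<K_0$, (M) holds, and at least one of the following holds:

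- condition (E);
- $g\ne g_0$;
- $c<L$ and (A);
- $c=L$ and $\tau\le1/3$.

It is *dead* if (M) holds and at least one of the following holds:

- $k=K_0$ and (E);
- $g=g_0$, $c=L$ and (K).

Condition (M) protects the stored query from the noise. Condition (A) prevents the law from concentrating on the one correct prediction.

The live and dead sets are polyhedral and computable from the machine. They are also closed. Indeed, (M) implies $w(\beta)\ge0$, and a closed condition imposed on all of $B_a(\zeta)$ is an intersection, over $\|h\|\le1$, of closed conditions on $\zeta+a\,w(\zeta)h$. The inclusion in (K) is a non-strict inequality.

Let $D$ be an open rational cube containing all points within $R+2$ of some $o_\nu$. We set
$$X=D\setminus\{\text{dead points}\},\qquad X_{\rm tgt}=D\setminus\{\text{live or dead points}\}.$$

## 8. Conclusion

For reach-avoid synthesis against a fixed law in a Wasserstein ball, complete algorithms on open polyhedral specifications exist for randomized strategies and do not exist for deterministic ones. The positive result needs effective data. The negative result holds for every nominal law and positive radius in sufficiently high dimension, already at a finite horizon.

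Two questions remain open here. One is whether $V_{\rm rand}$ can also be approached algorithmically from above on finite-horizon effective instances. The other is whether deterministic synthesis stays inapproximable in low dimension.

## Appendix A. Proof of Proposition 5.1

For (i), map an optimal coupling of $\widehat p$ and $p$ to cells. This does not increase the cost.

For (ii), first let $\gamma\in\Gamma_\ell$. Draw $\widehat v\sim\widehat p$ and let $\widehat c$ be its cell. Given $\widehat c$, draw $c$ according to an optimal coupling of $\widehat p_{\mathcal C}$ and $\gamma$. Let $v$ be the center of $c$ if both cells are cubes, and let $v=\widehat v$ otherwise. Then
$$\|v-\widehat v\|_2\le d(\widehat c,c)^{1/s}+2^{1-\ell}\sqrt n.$$
By Minkowski's inequality, the law of $v$ lies in $\mathcal P_{\varepsilon_\ell}$.

If either cell is the outer cell, then $\|\widehat v\|>\ell/2$ or $d(\widehat c,c)\ge(\ell/4)^s$. By Markov's inequality this has probability at most $\delta_\ell-\ell^{-2}$. Passing from $\Gamma_\ell$ to $G_\ell$ by a maximal coupling costs at most $\ell^{-2}$ more. ∎

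## Appendix B. Proofs of Section 6

*Proof of Theorem 6.2.* Let $p\in\mathcal P_\varepsilon$. By Proposition 5.1(i), some $\gamma\in G_\ell$ is within $\ell^{-2}$ of $p_{\mathcal C}$. The corresponding laws of $K_\ell$ cells are within $1/\ell$ of each other. Lemma 6.1 then gives $P_{\rm reach}(\sigma_\ell,p)\ge t_\ell-1/\ell$. In particular, $\limsup t_\ell\le V_{\rm rand}$.

For the converse, pass to a subsequence along which $t_\ell\to t_*:=\liminf t_\ell$. By linear programming duality and Lemma 6.1, there is $\mu_\ell\in\mathcal D(G_\ell)$ with
$$\sum_\gamma\mu_\ell(\gamma)J_\ell(\pi,\gamma)\le t_\ell\quad\text{for every abstract strategy }\pi.\tag{B.1}$$
The images of $\mu_\ell$ under $\gamma\mapsto p^\gamma$ are probability measures on the compact metrizable space $\mathcal P_{\varepsilon_2}$. Along a further subsequence they converge weakly to some $\mu$. This limit is carried by each closed set $\mathcal P_{\varepsilon_\ell}$, hence by $\mathcal P_\varepsilon$.

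Fix a finite $k\le K$. Since $p\mapsto p^{\otimes k}$ is weakly continuous,
$$\Pi_\ell:=\sum_\gamma\mu_\ell(\gamma)(p^\gamma)^{\otimes k}\ \longrightarrow\ \Pi:=\int p^{\otimes k}\,d\mu(p)\quad\text{weakly.}$$
For $u\in U^k$, let $O_u\subset(\mathbb R^n)^k$ be the set of noise sequences for which these modes meet the specification by time $k$. It is open by Assumption 3.1. Given the noise, a strategy $\sigma$ succeeds by time $k$ with probability
$$\Phi_\sigma(v)=\sum_{u\in U^k}\mathbf 1_{O_u}(v)\prod_{j<k}\sigma(u_j\mid u_{<j},v_{<j}).$$

Suppose first that the decision rules of $\sigma$ are continuous in $v$. Let $\pi_\ell$ apply them to the centers of the observed cells, using any fixed point for the outer cell. Let $\Phi_\ell(v)$ be the probability that $\pi_\ell$ reaches $\top$ by time $k$, given the noise $v$. We claim that
$$v^\ell\to v\quad\Longrightarrow\quad\liminf_\ell\Phi_\ell(v^\ell)\ge\Phi_\sigma(v).\tag{B.2}$$
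The weight of each mode sequence converges, by continuity of the rules. If $v\in O_u$, continuity of the dynamics shows inductively that the successive boxes shrink to the points of the trajectory generated by $(u,v)$. Since both sets are open, the abstract run reaches $\top$ for all large $\ell$. This proves (B.2).

By Skorokhod's representation theorem, Fatou's lemma, Proposition 5.1(ii) and (B.1),
$$\int\Phi_\sigma\,d\Pi\le\liminf_\ell\int\Phi_\ell\,d\Pi_\ell\le\liminf_\ell\,(t_\ell+k\delta_\ell)=t_*.$$

Now let $\sigma$ be arbitrary. Each of its finitely many decision rules can be approximated in $L^1(\Pi)$ by a continuous map of the same arguments. Projecting onto the simplex makes that map a decision rule. These approximations make $\Phi_\sigma$ converge in $L^1(\Pi)$, so $\int\Phi_\sigma\,d\Pi\le t_*$ for every $\sigma$.

Take $k=K$, or let $k\to\infty$ and use monotone convergence. We obtain
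$$V_{\rm rand}\le\sup_\sigma\int P_{\rm reach}(\sigma,p)\,d\mu(p)\le t_*.$$
Together with $\limsup t_\ell\le V_{\rm rand}$ for the original sequence, this proves both remaining assertions. ∎

*Proof of Corollary 6.3.* The boxes and the map ${\rm post}$ are computable by Fourier–Motzkin elimination.

To compute $G_\ell$, note that changing $\widehat p_{\mathcal C}$ by $\delta$ in total variation moves $\Gamma_\ell$ by at most $\delta$. One transports the common mass as before and leaves the rest in place. We may thus replace $\widehat p_{\mathcal C}$ by a close rational distribution and compute a fine rational net of the resulting polytope, whose data are algebraic.

Solve the rational programs for $\ell=2,3,\dots$, and stop when $\underline p_\ell>p_{\rm th}$. Theorem 6.2 gives the claim. ∎

*Proof of Proposition 6.4.* Take a strategy for the tightened problem and run it on the virtual trajectory driven by the cell centers. This defines an abstract strategy.

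As long as only cubes occur, the $j$-th box lies within $e_j$ of the virtual state, where $e_0=0$ and $e_{j+1}=\Lambda e_j+2^{1-\ell}$. Thus $e_j\le\rho$ for $j\le K$. If the virtual trajectory meets the tightened specification, the abstract run therefore reaches $\top$.

For $\gamma\in G_\ell$, Proposition 5.1(ii) couples the $K$ centers with samples of $p^\gamma\in\mathcal P_{\varepsilon+\rho}$, with failure probability at most $K\delta_\ell$. Hence $t_\ell\ge V^\rho-K\delta_\ell$. ∎

## Appendix C. Proofs of Section 7

### C.1. Proof of Lemma 7.4

Let $\mathcal R$ be the set of endpoints of chains
$$(z_0,w_0)\to\dots\to(z_k,w_k),\qquad k\ge0,\quad\|z_0-z_{\rm in}\|\le w_0\le\bar w.$$
It is a countable union of polyhedral sets, hence Borel. Along a chain, $w_k\le4^{-k}\bar w$.

We claim that there is a configuration with counters at most $k$, from which the machine does not halt, whose code $\bar z_k$ satisfies
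$$|z_k(0)-\bar z_k(0)|\le\bar w,\qquad\left|\frac{z_k(j)}{\bar z_k(j)}-1\right|\le(7-6\cdot2^{-k})\bar w\quad(j=1,2).$$
For $k=0$, take $z_{\rm in}$.

For the induction step, choose $(y,y')\in E$ within $w_k$ of $(z_k,z_{k+1})$. Since $2\bar w<1/S$, we have $y(0)=\bar z_k(0)$. Since $\bar z_k(j)\ge2^{-k}$, replacing $z_k$ by $y$ changes each ratio by at most $2^{-k}\bar w$. Thus $y(j)/\bar z_k(j)\in(3/4,5/4)$. Consequently, $y(j)=1$ forces counter $j$ to be zero, and $y'(j)=2y(j)\le1$ forces it to be positive.

The piece of $E$ containing $(y,y')$ therefore also contains $(\bar z_k,\bar z_{k+1})$ for the code $\bar z_{k+1}$ of a configuration with counters at most $k+1$. This configuration equals, succeeds or precedes the previous one. The machine is deterministic, so it does not halt from there either.

Finally, $y'(j)/\bar z_{k+1}(j)=y(j)/\bar z_k(j)$, and replacing $y'$ by $z_{k+1}$ changes this ratio by at most $2\cdot2^{-k}\bar w$. The total change is at most $3\cdot2^{-k}\bar w$. Also $|z_{k+1}(0)-\bar z_{k+1}(0)|\le w_k$. The claim follows.

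In particular, $z(0)<1-1/(2S)$ on $\mathcal R$. Define
$$\lambda(z^1,\dots,z^r,w)=\max\{i:(z^i,w)\notin\mathcal R\},\qquad\max\emptyset=0.$$
If $\lambda=i\ge1$, then $\|z^i-z_{\rm in}\|>w$. If $\lambda=0$, then $z^i(0)<1-1/(2S)$ for all $i$. So the selected mode is never excluded. Since $\mathcal R$ is closed under $\to$, the map $\lambda$ does not increase along $\to$. ∎

### C.2. Proof of Theorem 7.1(i)

Let $\sigma$ play $\lambda(\iota_0)$ at time $1$ if $x_1$ is a live point of a chamber of $\nu_1$. In all other situations it plays mode $0$. Fix $p\in\mathcal P_\varepsilon$. Write $v_k=g_k+\xi_k$, with $g_k\in10\mathbb Z^n$ and $\xi_k\in[-5,5)^n$. The message and registers of $v_k$ are those of $\xi_k$.

**Step 1: the form of a failure.** By (7.2), $\|v_k\|\le R$ for all $k<K_0$, except with probability $\eta/4$. Assume this bound holds and the specification fails.

The successor of a live state is within $R+2$ of the point $o_\nu$ prescribed by (7.3). It lies in $D$, differs from the origin, and can only belong to a chamber of $\nu$. No chamber with time $K_0$ has live points. Since the target is not reached, there is a first time $T\le K_0$ at which the state is dead, and all earlier states are live. Both clauses defining dead points imply $T\ge L+2$.

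Offsets within chambers and copied registers have norm at most $2$. Hence, for $1\le k\le T$, the chamber of $x_k$ has lattice point $g_{k-1}$. The message and inactive registers of $x_k$ are those of $v_{k-1}$. If $\zeta$ is the query carried by $v_0$, the active register is
$$\beta_k=\zeta+\sum_{j=1}^{k-1}\xi_j^{[j+1]}\qquad(2\le k\le T).\tag{C.1}$$

**Step 2: the stored query is rarely corrupted.** Condition on $v_0$ and put $w=w(\zeta)$. For $j\ge1$, let $M_j$ be the largest norm of a register of $v_j$. Call $v_j$ *clean* if $M_j\le2\theta w$. Say that it has *type* $a$ if it is not clean and register $a$ alone attains $M_j$.

Suppose that $j<T$, that $v_j$ is not clean, and that $M_j\ge M_1,\dots,M_{j-1}$. Then $v_j$ has type $j+1$ modulo $L$. Otherwise an inactive register of $x_{j+1}$ has norm $M_j$, and (M) and (C.1) give
$$M_j\le\theta(w+K_0M_j)=\theta w+M_j/100.$$
This would make $v_j$ clean.

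We bound the probability of a failure in which one of $v_1,\dots,v_{T-1}$ is not clean. There are two cases.

First suppose that one of $v_1,\dots,v_L$ is not clean. Then every $j\in[1:L]$ that maximizes $M_j$ has type $j+1$. Choose $J$ uniformly among the maximizers. By exchangeability, $J$ is uniform on $[1:L]$ and independent of $v_J$. So this case has probability at most $1/L$.

Otherwise, the first noise value that is not clean has an index $j>L$, and it has type $j+1$. Let $b$ be the probability of being clean; we may assume $b<1$. The types are disjoint, and each residue occurs once in $L$ consecutive indices. So this case has probability at most
$$\sum_{h\ge1}b^{hL}(1-b)=\frac{b^L}{1+b+\dots+b^{L-1}}\le\frac1L.$$

**Step 3: the answer is rarely predicted.** Suppose now that $v_1,\dots,v_{T-1}$ are clean. By (C.1), $\|\beta_k-\zeta\|\le w/50$, so $\zeta\in B_{1/20}(\beta_k)$ for $2\le k\le T$. The answer $i=\lambda(\zeta)$ is not excluded at $\zeta$. Hence (E) never holds, and the failure is caused by (K).

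For this step, condition only on $g_0$. List the messages of the noise values with lattice part $g_0$ as $\iota^0,\iota^1,\dots$, starting with that of $v_0$. These messages are i.i.d. By the definition of live points, $\iota^1,\dots,\iota^L$ pass (A). The fatal key $\kappa$ is carried by the first of $\iota^{L+1},\iota^{L+2},\dots$ with $\tau\ge2/3$. That message is independent of $\iota^0,\dots,\iota^L$.

For any key $\kappa$, at most one index $i^*$ has the property that $\lambda$ takes the value $i^*$ somewhere on $B_{1/10}(\kappa_{i^*})$. Two such indices would contradict Lemma 7.4. Condition (K) gives $\zeta\in B_{1/10}(\kappa_i)$, so $i^*$ exists and equals $i$. Define the set of messages
$$A(\kappa)=\{\iota:\ \tau\le1/3,\ \|{\rm lab}(\iota_0)-{\rm lab}(\kappa_{i^*})\|\le1/(4S)\}.$$
Then $\iota^0\in A(\kappa)$. No message in $A(\kappa)$ passes (A), because
$$\frac1{4S}+\frac{\bar w}{10}+\frac{\bar w}{50}<\frac1{2S}.$$
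Thus $\iota^1,\dots,\iota^L\notin A(\kappa)$.

Given $\kappa$, let $a$ be the probability that a message lies in $A(\kappa)$. The event that $\iota^0$ lies in $A(\kappa)$ and $\iota^1,\dots,\iota^L$ do not has probability $a(1-a)^L\le1/L$.

The total failure probability is at most $\eta/4+3/L\le\eta$. ∎

### C.3. Proof of Theorem 7.1(ii)

Let $\bar z_0,\dots,\bar z_N$ be the codes along the halting run. For $t\in[0:N]^r$ and $a\in\mathbb N$, define the query
$$\zeta(t,a)=(\bar z_{t_1},\dots,\bar z_{t_r},\,10^{-a}\bar w).$$
Let $v(g,t,a)=g+\xi$, where $\xi$ has $\iota_0=\zeta(t,a)$ and all other coordinates zero.

Under a deterministic strategy, $u_1=\varphi(v_0)$ for a Borel map $\varphi$. Call a mode $i$ *essential* at a point if $\varphi^{-1}(i)$ has positive Lebesgue measure in every neighborhood of that point. Since $U$ is finite, every point has an essential mode. Choose one at $v(g,t,a)$ and call it $\lambda_{g,a}(t)$.

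**Step 1: choice of atoms.** Fix $g\in\mathcal G$. There are finitely many maps $[0:N]^r\to U$, so there are $a_0<\dots<a_r$ for which all $\lambda_{g,a_i}$ equal one map $\lambda_g$.

*Case 1: $\lambda_g$ violates the hypothesis of Lemma 4.1 at some $t$.* Assign to $g$ the single atom $v(g,t,a_0)$. Every point of $B_{1/5}(\zeta(t,a_0))$ is a query at which $\lambda_g(t)$ is excluded.

*Case 2: $\lambda_g$ satisfies the hypothesis.* Take $t^0,\dots,t^r$ from Lemma 4.1 and put $\kappa_i=\zeta(t^i,a_i)$. Assign to $g$ the $r+1$ atoms $v(g,t^i,a_i)$. Also assign one key atom, equal to $g$ plus the vector with message $(1,\kappa_0,\dots,\kappa_r)$ and zeros elsewhere.

In Case 2, let $i<j$ and $w_i=w(\kappa_i)$. For $\zeta\in B_{1/5}(\kappa_i)$ and $\zeta'\in B_{1/5}(\kappa_j)$,
$$0.8\,w_i\le w(\zeta)\le\bar w,\qquad0\le w(\zeta')\le0.12\,w_i\le w(\zeta)/4.$$
Since $\|t^i-t^j\|\le1$, each pair of corresponding components is within $0.2\,w_i\le w(\zeta)$ of $E$. Thus $\zeta\to\zeta'$, and every tuple sufficiently near $\kappa$ is a key.

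Moreover, $t^i$ and $t^j$ differ by exactly one in some coordinate, and consecutive configurations have different labels. Hence
$$\|{\rm lab}(\kappa_i)-{\rm lab}(\kappa_j)\|\ge1/S.\tag{C.2}$$

**Step 2: the law.** Draw $g\sim\widehat g$, and then one of its atoms uniformly. For a key atom, draw $v$ uniformly from its $\rho$-neighborhood. For any other atom, draw $v$ uniformly from the part of its $\rho$-neighborhood on which $\varphi$ equals the chosen essential mode. For $\rho\le1$, the resulting law $p$ has a bounded density and belongs to $\mathcal P_\varepsilon$ by (7.1).

There are finitely many atoms, and all their queries have positive tolerances. Up to time $K_0$, the active register stays within $K_0\rho$ of the query of the first atom, and the inactive registers have norm at most $\rho$. For small enough $\rho$, the following therefore hold.

- The state stays in the chambers prescribed by (7.3), $x_1$ is live, and (M) holds at times $2,\dots,K_0$.
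- If $g_0$ is in Case 1, then (E) holds at these times.
- If $g_0$ is in Case 2 and the first atom is $v(g_0,t^i,a_i)$, then the answer is $i$. Samples from every other atom of $g_0$ satisfy (A), by (C.2) or because $\tau\ge2/3$. Samples from the key atom satisfy (K), and all other samples have $\tau\le1/3$.

**Step 3: the failure probability.** In Case 1, the trajectory stays live until it becomes dead, at time $K_0$ at the latest. In Case 2 the same happens unless one of three events occurs:

- the first atom is the key;
- the first atom recurs among the next $L$ samples with lattice part $g_0$;
- the first key with lattice part $g_0$ after those $L$ samples has index at least $K_0$.

The first two events have total probability at most $(L+1)/(r+2)\le\eta/2$. The index in the third has mean $(L+r+2)/\widehat g(g_0)$. By (7.2) and Markov's inequality, the third event has probability at most $\eta/2$. Hence $P_{\rm reach}(\sigma,p)\le\eta$ for every $K\ge K_0$. ∎

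### C.4. Proof of Theorem 7.1(iii)

Put $\zeta_a=(z_{\rm in},\dots,z_{\rm in},10^{-a}\bar w)$. At every step, the adversary adds a fixed message to a sample of $\widehat g$, which is allowed by (7.1). At time $0$ it uses $\tau=0$ and the query $\zeta_{r+1}$. After seeing $u_1=i$, it always uses $\tau=1$ and the tuple $\kappa_j=\zeta_{r+1+j-i}$, $j\in[0:r]$.

This tuple is a key by the estimates in Section C.3, and $\kappa_i$ is the stored query. So (M), (A) and (K) hold from time $2$ on. The trajectory stays live and becomes dead at the $(L+1)$-th recurrence of $g_0$, provided its index is below $K_0$. That index has mean $(L+1)/\widehat g(g_0)$. By (7.2) and Markov's inequality, $V_{\rm rect}\le\eta$. ∎
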